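# Complete Local Frames on Sparse Graphs: Lossless Scalarization and Universal Vectorization

Claude

*Autonomous unpublished manuscript*

## Abstract

ClofNet (Du et al., 2022) attaches an orthonormal frame to every edge of a centered point cloud. It scalarizes positions in these frames, passes messages, and vectorizes the result. Each frame is a basis, but a sparse network is never told how different frames fit together. We ask what each of the two geometric blocks achieves on a given connected graph with $n$ nodes.

For $n\ge5$, we prove that scalarization determines a generic cloud up to isometry if and only if the graph has at most two internal degrees of freedom as a *planar* linkage and has no cut vertex leaving at least two nodes on each side. Thus $2n-5$ edges can suffice, whereas distances need at least $3n-5$. We also compute the dimension of the lost information for every connected graph.

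Vectorization needs no such condition. For $n\ge3$, repeated steps along the frames, with constant coefficients and no hidden features or activation functions, approximate every continuous rotation-equivariant map in probability.

## 1 Introduction

Local frames give an inexpensive way to build equivariant networks. Vectors are replaced by their coordinates in a frame, an unconstrained network processes the coordinates, and the frame turns the output back into vectors. ClofNet does this on each edge, with a frame built from the two endpoints and the centroid of the system.

Du et al. (2022) call this scalarization lossless because a vector can be recovered from its coordinates and the frame. The message-passing block, however, receives only the coordinates. Their universality theorem avoids the difficulty by scalarizing all nodes in one common frame, and they note that the implemented network uses only neighbors. Later theory covers networks that see only edge lengths and networks with many learned vector channels (Sverdlov and Dym, 2025). Neither result determines the power of ClofNet, whose frames involve the centroid and whose only vector channel is the position.

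In this paper we determine what each geometric block contributes.

1. **Scalarization is governed by rigidity in the plane.** We characterize the graphs on which it is generically lossless, by a condition checkable in polynomial time. These are exactly the graphs on which scalar outputs are universal for reflection-invariant targets.
2. **Vectorization is universal by itself.** On every connected graph with at least three nodes, the frame directions generate a dense Lie algebra of equivariant vector fields.

The two kinds of output therefore behave very differently. On a long chain, no depth or width lets the scalar outputs recover the shape, while the position outputs of the same architecture are universal.

## 2 Preliminaries

Let $G=(V,E)$ be a fixed connected simple graph on $n$ nodes. It carries fixed node and edge attributes, possibly all equal, and $\Gamma$ is its group of attribute-preserving automorphisms. The only geometric input is a cloud $X=(x_1,\dots,x_n)\in\mathbb R^{n\times3}$. Translations are handled by centering, so inputs lie in
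$$\mathcal C=\Big\{X:\sum_i x_i=0\Big\}.$$
Unless stated otherwise, "equivariant" refers to $SO(3)$.

**Generic clouds.** A cloud in $\mathcal C$ is *generic* if the coordinates of $x_1,\dots,x_{n-1}$ are algebraically independent over $\mathbb Q$. Almost every centered cloud is generic. Writing $\sigma_A=\sum_{i\in A}x_i$, we often use the following consequence.

> **(G)** If at most three disjoint nonempty sets do not cover $V$, their sums $\sigma_A$ are linearly independent.

**Planar rigidity.** Let $r_2(G)$ be the largest size of a subset of $E$ in which any $q\ge2$ nodes span at most $2q-3$ edges. This is the generic rank of the planar rigidity matrix (Pollaczek-Geiringer, 1927; Laman, 1970), and it is computable in polynomial time (Jacobs and Hendrickson, 1997). The number of internal planar degrees of freedom is
$$k(G)=2n-3-r_2(G).$$
Let $\kappa(G)$ be the largest number of components of $G-v$ over all nodes $v$.

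**Definition 2.1.** A cut vertex $v$ is *essential* if the components of $G-v$ can be divided into two groups, each containing at least two nodes.

## 3 Motivation from molecular chains

Consider a chain of atoms in which each atom is joined to its first and second neighbors. Edge lengths fix the bond lengths and bond angles, and leave $n-3$ torsions free.

Scalarization also reveals each atom's distance to the centroid. This confines each atom to a sphere, so the remaining problem is two-dimensional. The triangles of the graph then leave finitely many solutions, but exponentially many, since each successive atom has two mirror positions. Finally, the center of the spheres must be the centroid of the solution. We will show that these three equations generically eliminate every wrong choice.

They do not always do so. Suppose two cliques share a single node $v$, and let $A$ consist of the other nodes of one clique. Reflecting $A$ in the plane spanned by $x_v$ and $\sigma_A$ preserves all edge lengths, all radii and the centroid. Our first theorem says that this reflection and excess planar flexibility are the only obstructions.

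## 4 Methodology

We analyze the three blocks of Algorithm 1 of Du et al. (2022) separately, with the numerical regularization of the frames set to zero.

**Scalarization block.** On the open set
$$M=\{X\in\mathbb R^{n\times3}:x_i\times x_j\ne0\text{ for all }ij\in E\},$$
the frame $\mathcal F_{ij}$ has columns
$$a=\frac{x_i-x_j}{|x_i-x_j|},\qquad b=\frac{x_i\times x_j}{|x_i\times x_j|},\qquad c=a\times b.$$
The scalars $s_{ij}$ are the coordinates of $x_i$ and $x_j$ in this frame. Put $\ell=|x_i-x_j|$, $d=|x_i\times x_j|/\ell$ and $t=x_j\cdot a$. Then
$$x_i=(t+\ell)a-dc,\qquad x_j=ta-dc. \tag{1}$$
So $s_{ij}$ and the Gram matrix of $x_i,x_j$ determine each other, and the block carries exactly the information in
$$S(X)=\big((x_i\cdot x_i)_{i\in V},\ (x_i\cdot x_j)_{ij\in E}\big).$$
A *twin* of $X\in\mathcal C$ is a cloud $Y\in\mathcal C$ with $S(Y)=S(X)$. Two clouds are *congruent* if they differ by an element of $O(3)$. We call $G$ *lossless* if every twin of every generic cloud is congruent to that cloud.

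**Graph message-passing block.** Starting from the attributes, shared MLPs compute
$$m^l_{ij}=\phi_m^l(s_{ij},h_i^l,h_j^l,e_{ij}),\qquad h_i^{l+1}=\phi_h^l\Big(h_i^l,\sum_{j\sim i}m_{ij}^l\Big).$$
The $s_{ij}$ are computed once, from the input. Scalar outputs are obtained by pooling the final features.

**Vectorization block.** Each message is projected to a triple $\alpha_{ij}^l\in\mathbb R^3$. Absorbing a constant factor, the position update is
$$x_i\leftarrow x_i+\sum_{j\sim i}\mathcal F_{ij}\,\alpha^l_{ij}, \tag{2}$$
with frames recomputed from the updated positions. The published pseudocode delays the frames by one layer. Inserting layers with zero coefficients removes this delay.

A *frame program* is a finite sequence of updates (2) whose coefficients are constants, independent of the input. It is defined on the clouds whose successive images stay in $M$. Frame programs isolate what vectorization can do without help from the other blocks.

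## 5 Theoretical properties of ClofNet

**Expressiveness of scalarization.**

**Theorem 5.1.** *Let $G$ be connected, $n\ge5$, and $X$ generic.*

*(1) The twins of $X$ form a smooth manifold of dimension $3+D$, where three dimensions are rotations and*
$$D=\max\{0,\ k(G)-3,\ \kappa(G)-3\}.$$

*(2) Every twin of $X$ is congruent to $X$ if and only if $k(G)\le2$ and $G$ has no essential cut vertex.*

The proof is in Appendices A.1–A.4. Its main step shows that when $k\le2$, all twins have the same heights along some axis. This reduces the problem to one about angles on a circle.

**Corollary 5.2.** *Let $n\ge5$, and fix a distribution on $\mathcal C$ with everywhere positive density. The scalar outputs of ClofNet approximate every continuous $O(3)\times\Gamma$-invariant function in probability if and only if $k(G)\le2$ and $G$ has no essential cut vertex.*

Reflection invariance cannot be dropped, because $S(-X)=S(X)$.

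**Expressiveness of vectorization.** Write $w^{(i)}$ for the vector field that moves node $i$ with velocity $w$ and fixes the other nodes. The *frame fields* are $a^{(i)},b^{(i)},c^{(i)}$, where $(a,b,c)=\mathcal F_{ij}$ and $(i,j)$ ranges over ordered edges.

**Theorem 5.3.** *Let $G$ be connected and $n\ge3$. The Lie algebra generated by the frame fields is dense in the smooth equivariant vector fields on $M$, for uniform convergence of all derivatives on compact sets.*

Call a cloud in $M\cap\mathcal C$ *admissible* if its radii $|x_i|$ are distinct. For $n\ge3$, admissible clouds form an open subset of $\mathcal C$ of full measure.

**Theorem 5.4.** *Let $G$ be connected, $n\ge3$, and $\varepsilon>0$. Let $\Phi:M\to\mathbb R^{n\times3}$ be continuous and equivariant.*

*(1) For every compact $K\subset M$ and all sufficiently small $\tau>0$, some frame program $P$ satisfies*
$$\sup_{X\in K}\Big\|\frac{P(X)-X}{\tau}-\Phi(X)\Big\|<\varepsilon.$$

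*(2) For every Borel probability measure on $M$, some frame program satisfies $\|P(X)-\Phi(X)\|<\varepsilon$ with probability at least $1-\varepsilon$.*

*(3) Suppose $\Phi$ is also $\Gamma$-equivariant. For compact sets of admissible clouds, and for measures concentrated on admissible clouds, (1) and (2) hold with $P$ the position output of a ClofNet with shared weights.*

**Corollary 5.5.** *Let $G$ be connected and $n\ge3$. On compact sets of admissible clouds, every continuous $SO(3)\times\Gamma$-invariant function on $M$ is a uniform limit of functions $(\|P(X)\|^2-\|X\|^2)/\tau$, where $P$ is the position output of a ClofNet.*

These statements are proved in Appendices A.5–A.7.

**Remark.** (1) Du et al. considered scalarizing the updated positions, and omitted that step after seeing little gain in their experiments. Both of their tasks have vector outputs, for which Theorem 5.4 shows that the step is unnecessary for universality. For scalar outputs it matters: by Corollary 5.5, one final scalarization removes both the rigidity condition and the blindness to chirality.

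(2) The results are qualitative. We do not bound the length of the programs or the conditioning of the reconstruction.

## 6 Related Work

Most completeness results assume that all pairs of points interact. They use high-order tensors (Dym and Maron, 2021), tuples of nodes (Delle Rose et al., 2023), or, recently, only vector features (Dym et al., 2026). They cover all clouds, including the symmetric ones that we exclude.

The closest work on sparse graphs is that of Sverdlov and Dym (2025). They show that distance-based networks identify generic clouds exactly on globally rigid graphs. They also separate generic clouds on connected graphs using four layers, learned nonlinearities and $6n+1$ vector channels. Theorem 5.1 shows that invariant messages succeed on many graphs that are flexible in space. Theorem 5.4 obtains universality with a single vector channel and, on labeled graphs, no learned nonlinearity, at the cost of depth.

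Du et al. (2023) show that local scalars can miss the transitions between frames, and classify ClofNet as not encoding them. Our results say when the centroid determines these transitions, and show that position updates can exploit them regardless.

Singer and Cucuringu (2010) connect Gram matrix completion with rigidity. Theorem 5.1 has the form of the planar global rigidity theorem of Jackson and Jordán (2005), but the centroid constraint changes both the count and the connectivity condition. We borrow the transfer of stresses between equivalent frameworks from Connelly (2005). Partial reflections and parity arguments come from Hendrickson (1992) and Gortler et al. (2010).

Passing from Lie brackets to approximation is standard in ensemble control (Agrachev and Sarychev, 2020). Chen et al. (2014) steer a single formation along edge directions, and Agrachev and Letrouit (2024) prove controllability for *generic* equivariant fields. Our fields are prescribed, and we steer all clouds at once. We use three known ideas:

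- generating polynomial fields from linear and quadratic ones, as in Cuchiero et al. (2020);
- finding a module over functions inside a Lie algebra (Kaliman and Kutzschebauch, 2008);
- contracting cells before moving them (Li et al., 2023).

## 7 Examples

Theorem 5.1 gives the following values for $n\ge5$.

| Graph | $k$ | $D$ | Lossless |
|---|---|---|---|
| Path | $n-2$ | $n-5$ | no |
| Star | $n-2$ | $n-4$ | no |
| Cycle, $n=5$ | 2 | 0 | yes |
| Cycle, $n\ge6$ | $n-3$ | $n-6$ | no |
| Two cliques of size $\ge3$ sharing one node | 1 | 0 | no |
| Square of a connected graph | 0 | 0 | yes |

**Bond and angle graphs.** For the last row, order the nodes so that every initial segment is connected in the original graph. In the square, each node after the second has two earlier neighbors. Hence the square is 2-connected and $r_2=2n-3$. So first and second bonded neighbors suffice for a generic conformation of any molecule with at least five atoms.

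**The sparsest lossless graphs.** The condition $k\le2$ forces $|E|\ge2n-5$. Equality is attained by starting from a 5-cycle and repeatedly joining a new node to two old ones. Determining a generic cloud from edge lengths alone requires at least $3n-5$ edges (Hendrickson, 1992).

## 8 Conclusion and Future Work

The scalarization block of ClofNet is lossless exactly under a planar rigidity condition, while its vectorization block is universal on every connected graph with at least three nodes. Natural next questions are how stable the reconstruction is, how long frame programs must be, and what happens on clouds with repeated radii.

## A Appendix

In A.1–A.4, $n\ge5$ and $X$ is generic.

### A.1 Generic fibers and common heights

We use two standard facts.

**(F1) Generic smoothness.** Let $f$ be a polynomial map over $\mathbb Q$, and let $p$ have algebraically independent coordinates. Then the Zariski closure of the image is smooth near $f(p)$, and $f$ is a submersion onto it at every point of $f^{-1}(f(p))$. Indeed, the singular points and critical values lie in a proper subvariety defined over $\mathbb Q$, which $f(p)$ avoids (see Connelly, 2005).

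**(F2) Coning** (Whiteley, 1983). At a point of $\mathbb R^{n\times3}$ with algebraically independent coordinates, $dS$ has rank $n+r_2(G)$.

Choose $t_1,\dots,t_n$ algebraically independent over $\mathbb Q(X)$, and put $\tilde X=(t_ix_i)_i$. Almost every $n$-tuple of vectors has a linear relation with no zero coefficient. So $(t,X)\mapsto\tilde X$ is dominant, and $\tilde X$ has algebraically independent coordinates. This rescaling multiplies each coordinate of $S$ by a nonzero constant. By (F1) and (F2), the uncentered fiber
$$\mathcal N=\{Y\in\mathbb R^{n\times3}:S(Y)=S(X)\}$$
is therefore a compact manifold of dimension $3+k$, with tangent space $\ker dS_X$ at $X$.

Define
$$\mu:\ker dS_X\to\mathbb R^3,\qquad \mu(\dot X)=\sum_i\dot x_i,$$
and let $\rho$ be its rank. Infinitesimal rotations lie in $\ker\mu$, so $\rho\le\min(k,3)$. By (F1) applied to $S|_{\mathcal C}$, the twins form a manifold of constant dimension with tangent space $\ker\mu$ at $X$. Hence
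$$D=k-\rho. \tag{3}$$

**Lemma A.1 (Common heights).** *Let $\lambda$ be a unit vector orthogonal to the image of $\mu$. Every twin $Y$ can be rotated so that $\lambda\cdot y_i=\lambda\cdot x_i$ for all $i$.*

*Proof.* The functional $\dot X\mapsto\lambda\cdot\sum_i\dot x_i$ vanishes on $\ker dS_X$. It therefore equals $\omega\circ dS_X$ for some linear functional $\omega$. Write $\omega(S(Z))=\frac12\operatorname{tr}(Z^T\Omega Z)$, with $\Omega$ symmetric and supported on the diagonal and the edges. Then
$$\Omega X=\mathbf 1\lambda^T.$$

The functional $\omega$ vanishes on $dS_X(\mathcal C)$, which equals $dS_Y(\mathcal C)$ by (F1). Thus $\Omega Y=\mathbf 1\lambda'^T$ for some $\lambda'$. For each $i$,
$$\lambda\cdot x_i=\sum_j\Omega_{ij}\,x_j\cdot x_i=\sum_j\Omega_{ij}\,y_j\cdot y_i=\lambda'\cdot y_i.$$
Multiplying $X\lambda=Y\lambda'$ by $\Omega$ gives $|\lambda|^2=|\lambda'|^2$. Now rotate $\lambda'$ to $\lambda$. ∎

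In this situation, let $\xi_i,\eta_i$ be the projections of $x_i,y_i$ to $\lambda^\perp$. They have the same length $\varrho_i$. When $\varrho_i\neq0$, let $\theta_i,\theta_i'$ be their polar angles. Every edge $ij$ with $\varrho_i\varrho_j\ne0$ satisfies
$$\theta_i'-\theta_j'\equiv\pm(\theta_i-\theta_j)\pmod{2\pi}. \tag{4}$$
By (G), at most one $\varrho_i$ vanishes.

### A.2 Proof of Theorem 5.1(1)

Suppose $G-v$ has $q$ components. Consider the motions $\dot x_i=\omega_i\,x_v\times x_i$, with $\omega_i$ constant on each component. They form a $q$-dimensional subspace of $\ker dS_X$, which meets the infinitesimal rotations in a line.

The vectors $x_v\times\sigma_A$, over the components $A$, sum to zero. By (G) they span a space of dimension $\min(2,q-1)$. Modulo rotations, the motions of this form in $\ker\mu$ thus have dimension
$$q-1-\min(2,q-1)=\max(0,q-3).$$
With (3), this proves the lower bound on $D$.

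If $\rho=3$, then $D=k-3$. It remains to treat $\rho\le2$ and $D>0$. Choose $\lambda$ as in Lemma A.1. If no $\varrho_i$ vanished, (4) and connectivity would leave finitely many congruence classes of twins, contradicting $D>0$. So $x_v\parallel\lambda$ for some $v$. Every twin then satisfies $y_i\cdot y_v=x_i\cdot x_v$ for all $i$.

Take $\dot X\in\ker\mu$, and subtract an infinitesimal rotation to make $\dot x_v=0$. Since $\dot X$ is tangent to the twins, each $\dot x_i$ is orthogonal to $x_i$ and to $x_v$. Thus $\dot x_i=\omega_i\,x_v\times x_i$. An edge $ij$ of $G-v$ imposes
$$(\omega_i-\omega_j)\det(x_v,x_i,x_j)=0,$$
so $\omega_i=\omega_j$ by (G). The motion is one of those counted above, and $D=q-3$. ∎

### A.3 Proof of sufficiency in Theorem 5.1(2)

**Lemma A.2.** *Suppose $G$ has no essential cut vertex.*

*(i) Every cut vertex leaves exactly two components, one of which is a single node.*

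*(ii) The leaves of $G$ have distinct neighbors, there are at most $k$ leaves, and deleting them gives a 2-connected graph $H$.*

*Proof.* Three or more components with at least four nodes in total can be divided into two groups of at least two nodes each. This gives (i), and shows that no two leaves share a neighbor.

Hence $H$ is connected and has at least $n/2>2$ nodes. A cut vertex of $H$ would leave two components in $G$ that both contain non-leaves, contradicting (i). Finally, if there are $q$ leaves, then $r_2(G)\le2(n-q)-3+q$, so $q\le k$. ∎

Assume that $k\le2$ and that there is no essential cut vertex. Let $Y$ be a twin. Since $\rho\le2$, Lemma A.1 applies, and it suffices to show that $\xi$ and $\eta$ differ by an element of $O(2)$. The axis $\lambda$ depends on $X$, so the projection $\xi$ need not be generic.

**Case 1: $\varrho_v=0$ for some $v$.** Choose $w\ne v$ with $G-v-w$ connected. If $v$ is a cut vertex, take its single-node component. Otherwise take a leaf of a spanning tree of $G-v$. Put $U=V\setminus\{v,w\}$.

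For $i\ne w$, write $x_i=r_iu_i$ with $r_i=|x_i|$. These $n-1$ points have algebraically independent coordinates. So the $r_i$ are algebraically independent over the field $F$ generated by the coordinates of the $u_i$.

We have $\lambda=\pm u_v$. For $i,j\in U$, the numbers $\xi_i\cdot\xi_j/(r_ir_j)$ are therefore algebraic over $F$. By (4) along paths in $U$, so are the numbers $\eta_i\cdot\eta_j/(r_ir_j)$. Centering gives
$$\Big|\sum_{i\in U}\xi_i\Big|^2=\varrho_w^2=\Big|\sum_{i\in U}\eta_i\Big|^2 .$$
The outer expressions are quadratic forms in the $r_i$ with coefficients algebraic over $F$, so their coefficients agree. Thus $\xi$ and $\eta$ have the same Gram matrix on $U$. An orthogonal map matching them on $U$ also matches them at $v$ and, by centering, at $w$.

**Case 2: all $\varrho_i>0$.** Rotate both clouds about $\lambda$ so that $\theta_1=\theta'_1=0$. Let
$$F=\mathbb Q(\cos\theta_i,\sin\theta_i:i\in V)$$
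have transcendence degree $n-1-\delta$, where $\delta\ge0$. By (4) and connectivity, $F$ contains all $\cos\theta_i'$ and $\sin\theta_i'$. Let $R$ be the rank of the four vectors
$$\cos\theta,\quad\sin\theta,\quad\cos\theta',\quad\sin\theta'\ \in F^n.$$

By centering, $\varrho$ is orthogonal to all four, so it has transcendence degree at most $n-R$ over $F$. The heights sum to zero and contribute at most $n-1$ more. These quantities determine the Gram matrix of $X$ polynomially, and that matrix has transcendence degree $3n-6$. Hence
$$3n-6\le(n-1-\delta)+(n-R)+(n-1).$$
That is, $\delta+R\le4$. So either $\delta=0$ or $R\le3$.

*Suppose $\delta=0$.* Then no nontrivial integer combination of the $\theta_i$ with coefficient sum zero lies in $2\pi\mathbb Z$. Summing (4) around a cycle that contains both signs would give such a combination. Any two edges of $H$ lie on a common cycle, so the sign is constant on $H$. After an orthogonal map, $\eta=\xi$ on $H$.

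If $w$ is a leaf with neighbor $u$, then $\eta_w-\xi_w\perp\xi_u$. There are at most two of these displacements, and they sum to zero. Distinct leaves have distinct neighbors, whose projections are not parallel because $\delta=0$. So all displacements vanish.

*Suppose $R\le3$.* There are $\alpha,\beta\in\lambda^\perp$, not both zero, with $\alpha\cdot\xi_i=\beta\cdot\eta_i$ for all $i$. The $\xi_i$ are nonzero and span the plane, so some edge $uv$ has $\xi_u,\xi_v$ independent. Apply an element of $O(2)$ to $\eta$ and $\beta$ so that $\eta_u=\xi_u$ and $\eta_v=\xi_v$. Then $\alpha=\beta\ne0$.

Each $y_i$ now equals either $x_i$ or its mirror image in the plane $\Pi=\operatorname{span}(\alpha,\lambda)$. Let $Z$ be the set of nodes on $\Pi$. Divide the other nodes into the reflected set $A$ and the fixed set $B$. If $A$ or $B$ is empty, the clouds are congruent.

Otherwise, no edge joins $A$ to $B$, since its inner product would change. So $Z\ne\emptyset$. Centering of both clouds gives $\sigma_A,\sigma_B\in\Pi$, which forces $|A|,|B|\ge2$. By (G), $\Pi$ cannot contain both $\sigma_A$ and two nodes of $Z$. Hence $Z$ consists of one essential cut vertex, a contradiction. ∎

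### A.4 Proof of necessity in Theorem 5.1(2)

Suppose $v$ is an essential cut vertex with sides $A$ and $B$. Reflecting $A$ in $\operatorname{span}(x_v,\sigma_A)$ gives a twin. By (G), this moves some point of $A$, and it fixes three independent vectors: $x_v$ and two points of $B$. So the twin is not congruent to $X$.

If $k\ge4$, then $D>0$. It remains to treat $k=3$ with no essential cut vertex. Lemma A.2 shows that $G$ has a cycle and $\kappa\le2$. Then $D=0$, and $\rho=3$ by (3).

We claim that every $Y\in\mathcal N$ spans $\mathbb R^3$. Take a cycle of length $q$. By (F2) applied to this cycle, its $2q$ coordinates of $S(\tilde X)$ are algebraically independent. They are also Gram entries of $(t_iy_i)_i$. The Gram matrix of $q$ vectors in a plane has transcendence degree at most $2q-1$, which proves the claim.

Thus $O(3)$ acts freely on $\mathcal N$, and $\mathcal N/O(3)$ is a closed 3-manifold. The equivariant maps $Y\mapsto\sum_i y_i$ and $Y\mapsto y_1$ define sections of the rank-three bundle $\mathcal N\times_{O(3)}\mathbb R^3$. The second section never vanishes. Therefore every section transverse to the zero section has an even number of zeros.

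The zeros of the first section are the congruence classes of twins. The zero $[X]$ is transverse because $\rho=3$. It cannot be the only zero. ∎

### A.5 Graph message-passing block

**Lemma A.3.** *Let $K$ be a compact set of admissible clouds, and let $g(X,i,j)$ be continuous in $X\in K$ for each ordered edge $(i,j)$. Suppose $g(X,i,j)=g(Y,\pi i,\pi j)$ whenever $\pi\in\Gamma$ and $s_{uv}(X)=s_{\pi u,\pi v}(Y)$ for all ordered edges. Then $g$ is a uniform limit of final-layer messages.*

*Proof.* First allow arbitrary continuous $\phi_m,\phi_h$. Networks can be run in parallel and their messages combined, so scalar final messages form an algebra containing the constants. By Stone–Weierstrass, it suffices to show that triples $(X,i,j)$ and $(Y,i',j')$ separated by no message are related as in the hypothesis.

Call $(s_{uv},h_u,h_v,e_{uv})$ the *record* of an ordered edge. Suppose a record occurs in one cloud but not in the other. Choose a nonnegative first message that is positive on this record and zero on all records of the other cloud. After $n$ rounds of summing over closed neighborhoods, all features of one cloud are positive and all features of the other are zero. This separates the triples.

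So the two sets of records agree. A record determines the radii of both endpoints, and the radii are distinct. Matching nodes by radius therefore defines $\pi\in\Gamma$ preserving all records. The message $s_{ij}$ then forces $(i',j')=(\pi i,\pi j)$.

Finally, approximate the finitely many continuous functions by MLPs on compact sets. ∎

*Proof of Corollary 5.2.* Suppose $G$ is lossless, and let $f$ be the target. Choose a compact set of generic clouds with probability close to one. Apply Lemma A.3 to $g=f/(2|E|)$ and sum all messages.

Conversely, let $Y$ be a noncongruent twin of a generic $X$. The radii of $X$ are distinct and agree with those of $Y$ node by node, so $Y$ is outside the $O(3)\times\Gamma$-orbit of $X$. Let $f$ be the distance to this orbit. Choose neighborhoods $U\ni X$ and $U'\ni Y$ in $\mathcal C$ with $f(U)\cap f(U')=\emptyset$, on which $S$ is a submersion as in (F1).

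If network outputs converged to $f$ in probability, a subsequence would converge outside a Lebesgue null set $N$. By Fubini, $S(U\setminus N)$ and $S(U'\setminus N)$ both have full measure in a neighborhood of $S(X)$ in the image manifold. So there are twins in $U\setminus N$ and $U'\setminus N$. They have equal outputs in every network and different values of $f$, a contradiction. ∎

### A.6 Proof of Theorem 5.3

It suffices to treat a spanning tree $T$. Indeed, an invariant cutoff extends any equivariant field from a compact part of $M$ to the larger domain of the tree.

Let $\mathfrak L$ be the closure of the generated Lie algebra. It is again a Lie algebra, and we use the convention $[U,W]=UW-WU$. Since $\mathcal F_{ji}=(-a,-b,c)$, either endpoint of an edge can move along its frame.

We use induction on the number of nodes. Choose a leaf $i$ with neighbor $j$, and another neighbor $j'$ of $j$. Put $T'=T-i$. Its closed algebra $\mathfrak L'$ embeds in $\mathfrak L$ as fields that neither move nor depend on $x_i$. Set
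$$(e_1,e_2,e_3)=\mathcal F_{jj'},\qquad z=x_i-x_j=\sum_\alpha z_\alpha e_\alpha,\qquad \partial_\alpha=e_\alpha^{(i)}.$$
Fields that move only $i$ bracket as ordinary fields in $z$, with the other nodes as parameters.

**Step 1: quadratic fields.** Let $r=|z|$, let $A=(z/r)^{(i)}$, and let $p_\alpha$ be the projection of $e_\alpha$ to $z^\perp$. The derivative of $z/r$ in a direction $w$ is the projection of $w$ to $z^\perp$, divided by $r$. Hence
$$[A,e_\alpha^{(j)}]=r^{-1}p_\alpha^{(i)},\qquad [A,r^{-q}p_\alpha^{(i)}]=-(q+1)r^{-q-1}p_\alpha^{(i)}.$$
The functions $r^{-q}$, $q\ge1$, span a dense subspace of $C^\infty(0,\infty)$, by polynomial approximation in $1/r$. Therefore
$$Q_\alpha:=r^2p_\alpha^{(i)}=(|z|^2e_\alpha-z_\alpha z)^{(i)}\in\mathfrak L.$$

**Step 2: linear fields.** The field $e_1^{(j)}$ leaves the frame $(e_\alpha)$ fixed and changes $z$ with velocity $-e_1$. So $[Q_\alpha,e_1^{(j)}]=\partial Q_\alpha/\partial z_1$. In terms of matrix units, these linear fields are
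$$E_{11}-I,\qquad 2E_{\alpha1}-E_{1\alpha}\quad(\alpha=2,3).$$
The matrix commutator of the first with the second is $-2E_{\alpha1}-E_{1\alpha}$. We thus obtain $E_{\alpha1}$ and $E_{1\alpha}$, which generate $\mathfrak{sl}_3$. Since $E_{11}-I$ has nonzero trace, every $z_\beta\partial_\alpha$ lies in $\mathfrak L$. In particular $z^{(i)}\in\mathfrak L$.

**Step 3: coefficients from the other nodes.** Call an equivariant vector function $w$ of the nodes of $T'$ *available* if $w^{(i)}\in\mathfrak L$. For $W\in\mathfrak L'$ with velocity $W_j$ at node $j$,
$$[z^{(i)},W]=W_j^{(i)},\qquad [W,w^{(i)}]=(Ww)^{(i)},\qquad [w^{(i)},z_\beta\partial_\alpha]=(w\cdot e_\beta)\partial_\alpha.$$
So every $W_j$ is available, as is the derivative of an available function along $\mathfrak L'$. Moreover, the frame coordinates of available functions lie in the vector space
$$\mathcal R=\{g\text{ a smooth invariant of the nodes of }T':\ g\,\partial_\alpha\in\mathfrak L\text{ for all }\alpha\}.$$
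In particular $1\in\mathcal R$.

We claim that $\mathcal R$ contains global coordinates for the configurations of $T'$ modulo rotation. Let $\ell,d,t$ be the quantities (1) for the edge $jj'$. One such coordinate system consists of
$$1/\ell,\qquad 1/d,\qquad t/(\ell d), \tag{5}$$
together with the frame coordinates of the remaining nodes.

If $T'$ has at least three nodes, the induction hypothesis makes every smooth equivariant $w$ available, and the claim follows. Otherwise $T'$ is the edge $jj'$. The function $e_2$ is available, and its derivatives along $e_2^{(j)}$ and $e_2^{(j')}$ are
$$\frac{e_2\times x_{j'}}{\ell d}=-\frac{de_1+te_3}{\ell d},\qquad \frac{x_j\times e_2}{\ell d}=\frac{de_1+(t+\ell)e_3}{\ell d}.$$
Their frame coordinates span the functions (5). This proves the claim, including the base case of the induction.

**Step 4: all fields at the leaf.** We have $[z_2\partial_2,Q_1]=2z_2^2\partial_1$. Permuting indices gives $z_\beta^2\partial_\alpha\in\mathfrak L$ for all $\alpha\ne\beta$. Subtracting such fields from $Q_1$ shows that
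$$B=z_1z_2\partial_2+z_1z_3\partial_3\in\mathfrak L.$$
For $\beta=2,3$,
$$[z_\beta\partial_1,z_1^2\partial_\beta]=2z_1z_\beta\partial_\beta-z_1^2\partial_1.$$
These two fields sum to $2B-2z_1^2\partial_1$. So $\mathfrak L$ contains $z_1^2\partial_1$, $z_1z_2\partial_2$, and their images under permutations of the indices. The identities
$$z_1^3\partial_1=[z_1^2\partial_2,z_1z_2\partial_1]+2[z_1^2\partial_1,z_1z_2\partial_2],\qquad [z_1^2\partial_1,z_1^q\partial_1]=(q-2)z_1^{q+1}\partial_1$$
now give $z_1^q\partial_1\in\mathfrak L$ for all $q\ge0$.

If $g$ and $g'$ do not depend on $z_1$, then
$$[g\,\partial_1,\ g'z_1^{q+1}\partial_1]=(q+1)\,gg'z_1^q\,\partial_1.$$
Apply this repeatedly with $g\in\{z_2,z_3\}\cup\mathcal R$. It shows that $f\partial_1\in\mathfrak L$ for every polynomial $f$ in $z_1,z_2,z_3$ and the coordinates from Step 3.

These functions identify the configurations of $T$ modulo rotation with an open subset of Euclidean space, on which polynomials are dense in $C^\infty$. The same argument applies to $\partial_2$ and $\partial_3$. Hence $\mathfrak L$ contains every smooth equivariant field that moves only $i$. Call a node with this property *free*.

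**Step 5: propagation.** Let $u$ be free and $v$ adjacent to it. Write $(a,b,c)=\mathcal F_{uv}$ and $\ell=|x_u-x_v|$. Then
$$b^{(u)}a=b/\ell,\qquad c^{(u)}a=c/\ell,\qquad c^{(u)}c=-a/\ell.$$
The last identity uses $c=a\times b$ and the fact that motion along $c$ leaves $b$ fixed. For any smooth invariant $f$, we obtain, modulo fields moving only $u$,
$$[f\ell\,b^{(u)},a^{(v)}]\equiv fb^{(v)},\qquad [f\ell\,c^{(u)},a^{(v)}]\equiv fc^{(v)},\qquad [f\ell\,c^{(u)},c^{(v)}]\equiv-fa^{(v)}.$$
So $v$ is free. By connectivity all nodes are free, and the theorem follows. ∎

### A.7 Universal approximation

**Lemma A.4.** *Let $W$ be a smooth equivariant field on $M$ whose flow from a compact set $K$ exists up to time $\tau$. Then $e^{\tau W}$ is a uniform limit of frame programs on $K$.*

*Proof.* Consider the fields for which the conclusion holds for all $K$ and all $\tau\in\mathbb R$. They include the frame fields, by convergence of Euler's method, and they are closed under scalar multiples. A finite composition of their flows is approximated by approximating each factor on a compact neighborhood of its inputs.

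The standard product formulas (Abraham et al., 1988, Chapter 4) state that
$$e^{\tau(U+W)}=\lim_{N\to\infty}\big(e^{\tau U/N}e^{\tau W/N}\big)^N,\qquad e^{\tau[U,W]}=\lim_{N\to\infty}\big(e^{-sW}e^{-sU}e^{sW}e^{sU}\big)^N,$$
where $\tau\ge0$ and $s=\sqrt{\tau/N}$. The convergence is uniform on compact sets on which the left sides exist. So these fields form a Lie algebra. It is closed by Grönwall's inequality, and Theorem 5.3 finishes the proof. ∎

*Proof of Theorem 5.4.* The frame of one fixed edge identifies $M$ with $SO(3)\times\Sigma$, where $\Sigma\subset\mathbb R^{3n-3}$ is open. The set $\Sigma$ is connected, because the complement of $M$ has codimension two. An equivariant map is determined by its values on $\{I\}\times\Sigma$.

(1) By polynomial approximation on $\Sigma$, choose a smooth equivariant $W$ within $\varepsilon/3$ of $\Phi$ on $K$. For small $\tau$, the quotient $(e^{\tau W}X-X)/\tau$ is within $\varepsilon/3$ of $W(X)$ on $K$. Use Lemma A.4 to approximate $e^{\tau W}$ within $\tau\varepsilon/3$.

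(2) Choose finitely many disjoint closed cubes in $\Sigma$, of total probability at least $1-\varepsilon$, on each of which $\Phi(I,\cdot)$ varies by less than $\varepsilon/4$. Such cubes are obtained by slightly shrinking the cells of a fine grid whose hyperplanes have probability zero. Let $\zeta_q$ be their centers.

Choose $Y_q\in M$ within $\varepsilon/4$ of $\Phi(I,\zeta_q)$, so that the projections of the $Y_q$ to $\Sigma$ differ from each other and from all the centers. Since $\dim\Sigma\ge6$, we can join each center to the corresponding projection by disjoint embedded smooth arcs. Lift the arcs to paths from $(I,\zeta_q)$ to $Y_q$. Their velocities extend to a compactly supported smooth equivariant field, whose time-one map $\Psi$ sends $(I,\zeta_q)$ to $Y_q$.

Take a second compactly supported field on $\Sigma$ that contracts each cube toward its center, and lift it to $M$ with the rotation factor fixed. Run it long enough that $\Psi$ sends each contracted cube to within $\varepsilon/4$ of $Y_q$. By Lemma A.4, a program approximates the composition within $\varepsilon/4$ over the cubes.

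(3) In (1), replace $K$ by $\Gamma K$. In (2), average the measure over $\Gamma$, reduce $\varepsilon$, and intersect the $\Gamma$-translates of the set where the program is accurate. In either case we obtain a compact $\Gamma$-invariant set of admissible clouds on which one program is accurate. It contains $K$ in the first case, and has probability close to one in the second.

The group $\Gamma$ acts freely on the orderings of the radii. Choose one ordering from each orbit. Use the program on clouds with a chosen ordering, and use the relabeled program on their relabelings. This remains accurate because $\Phi$ is $\Gamma$-equivariant.

The resulting coefficients depend only on the edge and the ordering, so they are locally constant and satisfy the hypothesis of Lemma A.3. Let the first layers compute them approximately without moving the nodes. Let the later layers retain the node features and execute the steps. The output depends continuously on the coefficients, so the required accuracy is attained. ∎

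*Proof of Corollary 5.5.* For a target $f$, apply Theorem 5.4(1) and (3) to $\Phi(X)=f(X)X/(2\|X\|^2)$. Then $P(X)=X+\tau(\Phi(X)+O(\varepsilon))$, and
$$\frac{\|P(X)\|^2-\|X\|^2}{\tau}=f(X)+O(\varepsilon)+O(\tau)$$
uniformly on the compact set. ∎
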